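# AN ANGLE THRESHOLD FOR THE PENALTY PARAMETER OF A SINGLE-STEP MULTIPLIERS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avelino and Vicente proposed a multipliers method that updates only the multipliers of the bounds, and left its global convergence open. We study a first-order version with one projected gradient step between updates, and determine when its penalty parameter $\mu$ can be held fixed.

Suppose that the feasible set is compact and satisfies the Mangasarian–Fromovitz condition. We ask for one $\mu$ that drives the optimality residual to zero from all nearly feasible starts, for all objectives with prescribed smoothness bounds and all small right-hand sides. Such a $\mu$ exists if and only if the constraint Jacobian has locally constant rank along the faces of the orthant.

The criterion is quantitative. Let $\theta$ be the limiting smallest angle between the constraint manifolds and the faces, and let $L$ be the Lipschitz constant of the objective gradient. If $\mu L\le \sin^2\theta/50$, and $\mu$ is small relative to the size of the objective and its gradient, the method has $O(\epsilon^{-2})$ complexity. If $\mu L>\tan^2\theta$, it can fail from an open set of starts. No second-order condition, strict complementarity, or uniqueness of multipliers is needed. We also give a globalized method. Under the rank condition, and with iterates in a compact set, it either reduces $\mu$ finitely often or its restart points accumulate only at infeasible stationary points.

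**Key words.** Nonlinear Programming, Multipliers Methods, Global Convergence, Constant Rank.

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction.

The problem treated in this paper is

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=b,\ x\ge 0, \tag{1.1}$$

where $f:\Omega\to\mathbb R$ and $h:\Omega\to\mathbb R^m$ are smooth on an open set $\Omega\subset\mathbb R^n$. The nominal right-hand side is $b=0$.

Avelino and Vicente [2] estimate the multipliers of the equalities from the multipliers $w\ge0$ of the bounds,

$$\lambda(x,w)=-\left(\nabla h(x)^\top\nabla h(x)\right)^{-1}\nabla h(x)^\top(\nabla f(x)-w),$$

and form, for $b=0$, the penalty function

$$P(x;w,\mu)=f(x)+h(x)^\top\lambda(x,w)+\frac1{2\mu}\|h(x)\|^2 .$$

Their iteration is

$$x_k\in\operatorname*{argmin}_{x\ge0}P(x;w_k,\mu_k),\qquad w_{k+1}=\nabla P(x_k;w_k,\mu_k). \tag{1.2}$$

They prove local convergence under nondegeneracy, strict complementarity, and second-order sufficiency. They ask whether the method can be globalized as the classical one was by Conn, Gould, and Toint [4].

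A theory of that kind has two parts. Limit points should be stationary, and $\mu_k$ should stay away from zero. The second part is what separates a multipliers method from a penalty method, and its classical proofs need second-order conditions at the limit [4, 7]. This difficulty is real. In section 2 we give a problem, with all feasible points nondegenerate, on which (1.2) cycles for every fixed $\mu\le1/2$.

We therefore replace the minimization in (1.2) by a single step, in the spirit of the diagonalized methods of Tapia [17]. We then ask for which constraints a fixed penalty parameter suffices. The answer is governed by one number $\theta_*$, the limiting smallest Friedrichs angle, near the feasible set, between the null space of $\nabla h(x)^\top$ and the face of the orthant containing $x$. If $L$ is the Lipschitz constant of $\nabla f$, the two regimes are

$$\mu L\le\frac{\sin^2\theta_*}{50}\quad\text{(convergence)},\qquad\qquad \mu L>\tan^2\theta_*\quad\text{(failure)}.$$

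Convergence is proved for a compact feasible set satisfying the Mangasarian–Fromovitz condition, from any nearly feasible start, provided that $\mu f$, $\mu\nabla f$, $\mu w_0$, and $b$ are small. Failure means that, for some objective and some arbitrarily small $b$, the optimality residual stays away from zero for an open set of such starts. The inequality $\theta_*>0$ is equivalent to a constant rank condition along the faces. That condition is thus necessary and sufficient for one penalty parameter to serve all these problems. A restart rule removes the need for a nearly feasible start and for knowledge of $L$ or $\theta_*$.

Several sufficient conditions for convergence with a fixed penalty parameter are known. For equality constraints with a Jacobian of full rank, see Xie and Wright [21] and Liu, Deng, Wang, and Wen [11]. The smooth exact penalty functions in [6, 20] allow bounds, but for a Jacobian of full rank their hypotheses require nondegeneracy. Zhang and Luo [23, 24] obtain $O(\epsilon^{-2})$ complexity for linear constraints by adding a proximal term centered at an averaged iterate. A method of this type for orthogonality constraints appears in [25].

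When $h$ is linear, our iteration is the splitting of Davis and Yin [5]. The tight stepsize bounds of Themelis and Patrinos [18] for nonconvex Douglas–Rachford splitting require one of the two split terms to be smooth. With two nonsmooth terms, the analyses in [1, 22] use stepsizes that tend to zero. Recent results on alternating direction methods for nonconvex nonsmooth problems, with $O(\epsilon^{-2})$ complexity or fixed parameters, are in [16, 26]. To our knowledge, no earlier work gives a necessary and sufficient condition on nonlinear constraints for fixed-penalty convergence, or a two-sided threshold for each constraint system.

Our proof borrows three ideas. The use of a proximal value function with weight two in a merit function comes from [23]. The estimate for consecutive residuals is a perturbed form of a monotonicity property known in the convex case [9]. The sensitivity estimate is a quantitative relative of the theorem of Ralph and Dempe [14].

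Section 2 derives the method. Section 3 contains the convergence and failure theorems, the resulting characterization, and the globalization. Section 4 lists what remains open. The longer proofs are in the appendix.

## 2. The single-step multipliers method.

All norms are Euclidean. The following assumption is in force throughout.

**A.1** The function $f$ is continuously differentiable and $h$ is twice continuously differentiable in $\Omega$. The matrix $\nabla h(x)$ has rank $m$ for all $x\in\Omega$.

We write

$$N(x)=\nabla h(x)\left(\nabla h(x)^\top\nabla h(x)\right)^{-1},\qquad \Pi(x)=N(x)\nabla h(x)^\top,\qquad r(x)=N(x)(h(x)-b).$$

Thus $\Pi(x)$ is the orthogonal projector onto the range of $\nabla h(x)$, and $I-\Pi(x)$ projects onto the null space $T(x)$ of $\nabla h(x)^\top$.

We make two changes to the gradient of $P$. First, we measure infeasibility by $\|r(x)\|$, a scaling that goes back to Fletcher [8]. Second, we discard the terms containing second derivatives, all of which vanish when $h(x)=b$. What remains, at $(x_k,w_k)$, is

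$$g_k=(I-\Pi(x_k))\nabla f(x_k)+\Pi(x_k)w_k+\frac1\mu r(x_k).$$

We now apply the rule (1.2) to the model $g_k^\top(x-x_k)+\frac1{2\mu}\|x-x_k\|^2$. The new point is its minimizer over $x\ge0$, and the new multipliers are its gradient at that point. Both are available in closed form.

**ALGORITHM 2.1.**

Step 0. Fix $\mu>0$ and take $x_0\ge0$, $w_0\ge0$ with $x_0^\top w_0=0$.

Step 1. For $k=0,1,2,\dots$ do

- **1.1** Set $\lambda_k=\lambda(x_k,w_k)+\frac1\mu\left(\nabla h(x_k)^\top\nabla h(x_k)\right)^{-1}(h(x_k)-b)$.
- **1.2** Set $g_k=\nabla f(x_k)+\nabla h(x_k)\lambda_k$.
- **1.3** Set $x_{k+1}=\max\{0,\,x_k-\mu g_k\}$ and $w_{k+1}=g_k+\frac1\mu(x_{k+1}-x_k)$.

An iteration needs first derivatives and one linear solve. The vectors $x_{k+1}$ and $\mu w_{k+1}$ are the positive and negative parts of $x_k-\mu g_k$. Hence $x_k\ge0$, $w_k\ge0$, and $x_k^\top w_k=0$ for all $k$. The remaining Karush–Kuhn–Tucker (KKT) conditions are measured by

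$$R_k=\left(\|(I-\Pi(x_k))(\nabla f(x_k)-w_k)\|^2+\frac1{\mu^2}\|r(x_k)\|^2\right)^{1/2}.$$

The next example explains why the inner minimization is truncated. A related example for the classical method is given in [19].

**EXAMPLE 2.2.** Let $n=4$, $\xi=x_1-x_2$, $\zeta=x_3-x_4+1$, and

$$f=\zeta(2+\xi)+\xi^4,\qquad h=(x_1+x_2-1,\ x_3+x_4-1).$$

The feasible set is compact, and the active gradients are independent at each of its points. Let $\mu\le1/2$, $t=\pm\sqrt{\mu/2}$, and $w=(0,0,4-2t,0)$. Then $\lambda(x,w)=(0,2-t)$, and $x\ge0$ implies $-h_2\le\zeta\le2+h_2$.

For $\xi\le-2$ we have $P\ge\xi^4+2(2+\xi)-\frac\mu2(4+\xi-t)^2>0$. For $\xi>-2$,

$$P\ \ge\ \xi^4-(\xi+t)h_2+\frac{h_2^2}{2\mu}\ \ge\ \xi^4-t^2(\xi+t)^2\ \ge\ -3t^4,$$

because the last polynomial has derivative $2(\xi-t)(2\xi^2+2t\xi+t^2)$. Equality holds only at the point with $\xi=t$, $h_1=0$, $h_2=2\mu t$, and $x_3=0$. There $\nabla P=(0,0,4+2t,0)$. So (1.2) replaces $t$ by $-t$ and alternates forever between two infeasible points.

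## 3. Global convergence analysis.

Let $F=\{x\in\Omega: h(x)=0,\ x\ge0\}$. Our second assumption is compactness together with the Mangasarian–Fromovitz condition in dual form.

**A.2** The set $F$ is nonempty and compact. For each $x\in F$, the only $v\ge0$ in the range of $\nabla h(x)$ with $v^\top x=0$ is $v=0$.

Fix a compact neighborhood $U\subset\Omega$ of $F$, and put $F(b)=\{x\in U:h(x)=b,\ x\ge0\}$. For $L,G>0$, let $\mathcal F(L,G)$ be the class of objectives such that $\nabla f$ is $L$-Lipschitz on $U$ and $|f|+\|\nabla f\|\le G$ on $U$.

For subspaces $E$ and $T$, let $E^\circ$ and $T^\circ$ be the orthogonal complements of $E\cap T$ in $E$ and in $T$. Their Friedrichs angle $\theta\in(0,\pi/2]$ is defined by

$$\cos\theta=\max\{a^\top t:\ a\in E^\circ,\ t\in T^\circ,\ \|a\|\le1,\ \|t\|\le1\}.$$

Equivalently, with an empty minimum read as $1$,

$$\sin\theta=\min_{a\in E^\circ,\ \|a\|=1}\operatorname{dist}(a,T)=\min_{t\in T^\circ,\ \|t\|=1}\operatorname{dist}(t,E). \tag{3.1}$$

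For an index set $J$, let $E_J=\{x:x_i=0\text{ for }i\in J\}$, with orthogonal projector $Q_J$. For $x\ge0$ in $\Omega$, let $J(x)=\{i:x_i=0\}$, and let $\theta(x)$ be the angle between $E_{J(x)}$ and $T(x)$. We define

$$\theta_*=\lim_{\epsilon\downarrow0}\ \inf\{\theta(x):\ x\ge0,\ \operatorname{dist}(x,F)\le\epsilon\}.$$

We call $x$ nondegenerate if the range of $\nabla h(x)$ contains no nonzero vector supported in $J(x)$.

The positivity of $\theta_*$ can be read from the Jacobian.

**PROPOSITION 3.1.** *Let A.1–A.2 hold. Then $\theta_*>0$ if and only if the following condition holds.*

**(CR)** *For every $\bar x\in F$ and $J\subset J(\bar x)$, the rank of $\nabla h(x)^\top Q_J$ is the same for all $x\ge0$ in $E_J$ sufficiently close to $\bar x$.*

*Proof.* The matrices $\nabla h(x)^\top Q_J$ and $\Pi(x)Q_J$ have the same rank. By (3.1), $\sin\theta(x)$ is the smallest nonzero singular value of $\Pi(x)Q_{J(x)}$ whenever this matrix is nonzero.

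If $\theta_*=0$, there are points $x^j\to\bar x\in F$ with a common set $J(x^j)=J$ and with $\theta(x^j)\to0$. By continuity of singular values, the rank at $x^j$ eventually exceeds the rank at $\bar x$, so (CR) fails.

Conversely, if (CR) fails, the rank is larger at some points $x^j\ge0$ of $E_J$ tending to $\bar x$. A small perturbation does not lower the rank, so we may assume $J(x^j)=J$. A nonzero singular value then tends to zero, and $\theta_*=0$. □

Condition (CR) holds if every feasible point is nondegenerate, or if $h$ is affine. More generally, it follows from Janin's constant rank condition [10], which constrains the rank in a full neighborhood of $\bar x$.

The next two theorems are the main results. Their proofs are in the appendix.

**THEOREM 3.2.** *Let A.1–A.2 hold and let $\theta_*>0$. There are positive constants $\rho$ and $C_0$, depending only on $h$ and $U$, with the following property. If $f\in\mathcal F(L,G)$ and*

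$$\mu L\le\frac{\sin^2\theta_*}{50},\qquad \mu G\le\rho,\qquad\|b\|\le\rho,\qquad\operatorname{dist}(x_0,F)+\mu\|w_0\|\le\rho, \tag{3.2}$$

*then the iterates $x_k$ of algorithm 2.1 stay in $U$, the multipliers $w_k$ are bounded, and*

$$\sum_{k=0}^\infty R_k^2\ \le\ \frac6\mu\Big(f(x_0)-\min_{F(b)}f\Big)+C_0R_0(R_0+G). \tag{3.3}$$

*In particular, $R_k>\epsilon$ for only $O(\epsilon^{-2})$ indices, and every limit point of $\{(x_k,w_k)\}$ is a KKT pair of (1.1). If $f$ and $h$ are also real analytic, the whole sequence converges.*

**THEOREM 3.3.** *Let A.1 hold, let $\mu,L>0$, and let $\bar x\ge0$ be a point of $\Omega$ with $\tan^2\theta(\bar x)<\mu L$. For every $\rho>0$ there exist*

- *a vector $b$ with $\|b-h(\bar x)\|\le\rho$,*
- *a function $f\in C^\infty(\mathbb R^n)$, bounded below on the orthant, with $f(\bar x)=0$, $\|\nabla f\|\le\rho$, and $\|\nabla^2f\|\le L$,*
- *and a nonempty open set of initial vectors $x_0-\mu w_0$,*

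*for which algorithm 2.1 satisfies*

$$\sup_k\big(\|x_k-\bar x\|+\|w_k\|\big)\le\rho\qquad\text{and}\qquad\inf_kR_k>0 .$$

*If $\bar x$ is nondegenerate, one can take $b=h(\bar x)$.*

To combine them, call $\mu$ *safe for $(L,G)$* if there is $\rho>0$ such that $R_k\to0$ whenever $f\in\mathcal F(L,G)$, $\|b\|\le\rho$, and $\operatorname{dist}(x_0,F)+\mu\|w_0\|\le\rho$.

**COROLLARY 3.4.** *Let A.1–A.2 hold and let $L,G>0$. A penalty parameter that is safe for $(L,G)$ exists if and only if (CR) holds. In that case all sufficiently small $\mu$ are safe. No $\mu$ with $\mu L>\tan^2\theta_*$ is safe.*

*Proof.* Under (CR), proposition 3.1 and theorem 3.2 show that all small $\mu$ are safe. If $\mu L>\tan^2\theta_*$, there are points $\bar x\ge0$ arbitrarily close to $F$ with $\tan^2\theta(\bar x)<\mu L$. For small $\rho$, the objective of theorem 3.3 lies in $\mathcal F(L,G)$, so $\mu$ is not safe. If (CR) fails, then $\theta_*=0$ and this applies to every $\mu$. □

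Failure can occur without perturbing $b$. Consider

$$h(x)=\big(x_1-x_2-(x_3-1)(x_4-1),\ \ x_1+\dots+x_5-4\big).$$

If $x\in F$ and $v=\nabla h(x)\lambda\ge0$, then $|\lambda_1|\le\lambda_2$ and $v^\top x=\lambda_1(1-x_3x_4)+4\lambda_2\ge\lambda_2$. So A.2 holds. The feasible points $(0,0,1,1+\tau,2-\tau)$ are nondegenerate for small $\tau\ne0$, and their angles tend to zero with $\tau$. For each $\mu$, theorem 3.3 therefore gives a failure with $b=0$.

For linear constraints, the same threshold holds without A.2 and from every start. Let $h(x)=Ax$ with $A$ of full row rank. Let $\theta_A$ be the smallest of the angles between the null space of $A$ and the subspaces $E_J$. The number $1/\sin\theta_A$ is the condition number $\bar\chi_A$ of weighted least squares [13].

**THEOREM 3.5.** *Let $h(x)=Ax$, and let $\nabla f$ be $L$-Lipschitz on the orthant. Suppose that (1.1) is feasible, with finite infimum $f_*$. If $\mu L\le\sin^2\theta_A/50$, then, from every start, $\sum_kR_k^2<\infty$ and every limit point of $\{x_k\}$ is a KKT point. If $x_0$ is feasible, then*

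$$\sum_{k=0}^\infty R_k^2\le\frac6\mu(f(x_0)-f_*)+\frac{42R_0^2}{\sin^2\theta_A}.$$

*If $\mu L>\tan^2\theta_A$, there are such $f$ and $b$, and an open set of vectors $x_0-\mu w_0$, for which $\inf_kR_k>0$.*

We return to nonlinear constraints, with $b=0$, and globalize the method. As in [4], the penalty parameter is reduced when a progress test fails. The function $P$ is approximately minimized once for each value of the parameter.

**ALGORITHM 3.6.**

Step 0. Choose $\mu_0>0$ and a bound $w_{\max}\ge0$.

Step 1. For $j=0,1,2,\dots$ do

- **1.1** Choose $w^j\ge0$ with $\|w^j\|\le w_{\max}$. Find $x^j\ge0$ with $\|\min\{x^j,\nabla P(x^j;w^j,\mu_j)\}\|\le\mu_j$.
- **1.2** Run algorithm 2.1 with $\mu=\mu_j$, $x_0=x^j$, and any admissible $w_0$ with $\|w_0\|\le w_{\max}$. Abandon the run as soon as $R_0^2+\dots+R_k^2>\mu_j^{-3/2}$.
- **1.3** Set $\mu_{j+1}=\mu_j/2$.

**THEOREM 3.7.** *Let A.1–A.2 hold, with $f$ twice continuously differentiable. Suppose that step 1.1 is always completed and that all primal iterates lie in a compact subset of $\Omega$. Then one of the following occurs.*

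*(i) Some run is never abandoned. In that run $R_k>\epsilon$ for only $O(\epsilon^{-2})$ indices, and every limit point of $\{x_k\}$ is a KKT point.*

*(ii) All runs are abandoned. Every limit point of $\{x^j\}$ is then stationary for $\min\{\|h(x)\|^2:x\ge0\}$, and every feasible one is a KKT point.*

*If (CR) holds, case (ii) occurs only when all limit points of $\{x^j\}$ are infeasible.*

*Proof.* We use the following consequence of A.2. Suppose that $y^j\to\bar x\in F$, that $u^j$ is in the range of $\nabla h(y^j)$, that $v^j\ge0$ is supported in $J(\bar x)$, and that $\nabla f(y^j)+u^j-v^j\to0$. Then $(u^j,v^j)$ is bounded, since otherwise a normalized limit would contradict A.2. Hence $\bar x$ is a KKT point.

In case (i), $\sum_k R_k^2\le\mu_j^{-3/2}$. Limit points are therefore feasible, and the observation applies with the multipliers $w_k$.

In case (ii), let $x^j\to\bar x$ along a subsequence. At $x^j$,

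$$\nabla P=\nabla f+u^j+\nabla_x\lambda\,h,\qquad u^j=\nabla h\left(\lambda(x^j,w^j)+h/\mu_j\right),$$

where $\lambda$ and $\nabla_x\lambda$ are bounded. By step 1.1, the negative part of $\nabla P$ tends to zero, and so do its components outside $J(\bar x)$. Since $\mu_j\nabla P\to\nabla h(\bar x)h(\bar x)$, the point $\bar x$ is stationary for $\|h\|^2$ on the orthant. If $h(\bar x)=0$, the term $\nabla_x\lambda\,h$ tends to zero. The observation then shows that $\bar x$ is a KKT point and that $u^j$ is bounded.

In this last situation $\|h(x^j)\|=O(\mu_j)$, so the initial residuals $R_0$ are bounded along the subsequence. If (CR) holds, then (3.2) is satisfied for large $j$, and (3.3) gives $\sum_kR_k^2=O(\mu_j^{-1})$. For large $j$ such a run is never abandoned, a contradiction. □

## 4. Conclusions and future research.

With one step between updates, the multipliers rule of [2] needs no second-order condition to converge with a fixed penalty parameter. Under A.1–A.2, constant rank along the faces is exactly what is required for this to hold uniformly in the objective and the right-hand side. For small angles, and objectives with small values and gradients, the critical value of $\mu L$ is of order $\theta_*^2$.

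Theorem 3.7 answers the globalization question of [2] for a modified method. We have not analyzed (1.2) under the precise updating rules of [4], although example 2.2 rules out a general fixed-penalty theorem for that iteration.

Two further questions remain. The constant $50$ has not been optimized, and the exact threshold is unknown. Also, the necessity of (CR) concerns a family of problems. A particular objective may be solved with a fixed parameter even when (CR) fails, and we have no characterization of such objectives.

## Appendix.

We work with the scaled quantities

$$\varphi=\mu f,\quad v_k=\mu w_k,\quad u_k=\mu\nabla h(x_k)\lambda_k,\quad c_k=v_k-u_k,\quad z_k=x_k-v_k,$$

and set $d_k=z_{k+1}-z_k$ and $\delta_k=\|d_k\|$. Since $z_{k+1}=x_k-\mu g_k$,

$$d_k=c_k-\nabla\varphi(x_k)=(I-\Pi(x_k))(v_k-\nabla\varphi(x_k))-r(x_k). \tag{5.1}$$

Consequently,

$$\delta_k=\mu R_k,\qquad h(x_k)+\nabla h(x_k)^\top d_k=b. \tag{5.2}$$

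We call $(u,v)$ a *normal pair* at $x\ge0$ if $u$ is in the range of $\nabla h(x)$, $v\ge0$, and $v^\top x=0$. Thus $(u_k,v_k)$ is a normal pair at $x_k$.

*Proof of theorem 3.2.* The proof has five steps. The letter $C$ denotes constants that depend only on $h$ and $U$, except in step E. We fix

$$\kappa=\frac{1.01}{\sin\theta_*},\qquad\alpha=\frac1{48\kappa^2},\qquad\omega=\frac1{300\kappa}.$$

Then $\kappa\ge1$, and (3.2) gives $\mu L\le1/(49\kappa^2)$.

**A. Consequences of the Mangasarian–Fromovitz condition.** There are $\epsilon_0,M>0$ such that, if $x\ge0$, $\operatorname{dist}(x,F)\le\epsilon_0$, and $\|b\|\le\epsilon_0$, then $x$ is interior to $U$ and

$$\|u\|+\|v\|\le M\|u-v\|\quad\text{for all normal pairs at }x, \tag{5.3}$$

$$\operatorname{dist}(x,F(b))\le M\|h(x)-b\|. \tag{5.4}$$

If (5.3) failed, normalized pairs would converge to a nonzero normal pair with $u=v$ at a point of $F$, contrary to A.2. Robinson's stability theorem [15] gives (5.4) near any feasible point that satisfies the Mangasarian–Fromovitz condition. A finite cover of $F$ makes the constants uniform.

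**B. Sensitivity of the projection to the right-hand side.** We claim that there is $\epsilon>0$ with the following property. Let $(u,v)$ be a normal pair at $x\ge0$, and let $\operatorname{dist}(x,F)$, $\|b\|$, and $\|u-v\|$ be at most $\epsilon$. Then $y=x+u-v$ has a unique nearest point $p$ in $F(b)$, and

$$\|p-x\|\le\kappa\|r(x)\|. \tag{5.5}$$

Put $b_\tau=h(x)+\tau(b-h(x))$ for $\tau\in[0,1]$. By (5.4), $\operatorname{dist}(y,F(b_\tau))\le C_1\epsilon$ for a constant $C_1\ge1$. Call $p\in F(b_\tau)$ a *foot* for $\tau$ if $\|y-p\|\le C_1\epsilon$ and

$$y-p=\nabla h(p)\lambda-\nu,\qquad\nu\ge0,\qquad\nu^\top p=0 \tag{5.6}$$

for some $\lambda,\nu$. For small $\epsilon$, (5.3) shows that the Mangasarian–Fromovitz condition holds at every nearest point. So nearest points are feet. It also gives $\|\lambda\|+\|\nu\|\le C\epsilon$ at every foot. The point $x$ is a foot for $\tau=0$.

Let $p,p'$ be feet for $\tau,\tau'$, and let $\Delta=p'-p$. Subtract the two equations (5.6) and multiply by $\Delta$. Complementarity and Taylor's formula give

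$$\|\Delta\|^2\le\lambda^\top\nabla h(p)^\top\Delta-\lambda'^\top\nabla h(p')^\top\Delta\le(\lambda-\lambda')^\top(b_{\tau'}-b_\tau)+C\epsilon\|\Delta\|^2 .$$

For small $\epsilon$, the foot $p(\tau)$ is therefore unique and continuous in $\tau$. It is the nearest point, and $p(0)=x$.

Fix $\tau$ and let $\tau_j\to\tau$ with $\tau_j\ne\tau$. Write $p=p(\tau)$, $p_j=p(\tau_j)$, and $\Delta_j=p_j-p$. Along a subsequence, $J(p_j)$ is a fixed set $J$, and the multipliers $(\lambda^j,\nu^j)$ of $p_j$ converge to multipliers $(\lambda,\nu)$ of $p$. Then $\Delta_j\in E_J$, the vectors $\nu^j$ and $\nu$ are supported in $J$, and

$$\Delta_j=\nabla h(p)\lambda-\nabla h(p_j)\lambda^j+\nu^j-\nu .$$

For any unit vector $a\in E_J\cap T(p_j)$, it follows that

$$a^\top\Delta_j=a^\top(\nabla h(p)-\nabla h(p_j))\lambda\le C\epsilon\|\Delta_j\|.$$

So the component of $\Delta_j$ in $E_J\cap T(p_j)$ has norm at most $C\epsilon\|\Delta_j\|$. By (3.1),

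$$\|\Pi(p_j)\Delta_j\|\ge(1-C\epsilon)\sin\theta(p_j)\,\|\Delta_j\|.$$

On the other hand,

$$\Pi(p_j)\Delta_j=(\tau_j-\tau)N(p_j)(b-h(x))+O(\|\Delta_j\|^2).$$

Since $\|p_j-x\|\le C\epsilon$ and $h(x)-b=\nabla h(x)^\top r(x)$, we have $\|N(p_j)(b-h(x))\|\le(1+C\epsilon)\|r(x)\|$. Also $\operatorname{dist}(p_j,F)\le C\epsilon$. By the definitions of $\theta_*$ and $\kappa$, for small $\epsilon$,

$$\limsup_j\frac{\|\Delta_j\|}{|\tau_j-\tau|}\le\kappa\|r(x)\|.$$

The original sequence $\tau_j$ was arbitrary. Hence the pointwise Lipschitz constant of $p(\cdot)$ is at most $\kappa\|r(x)\|$ everywhere on $[0,1]$, and (5.5) follows.

**C. A merit function.** Define

$$\Lambda_k=\varphi(x_k)-u_k^\top d_k,\qquad \Psi_k=\varphi(x_k)+\min_{p\in F(b)}\Big\{c_k^\top(p-x_k)+\frac\omega2\|p-x_k\|^2\Big\},$$

$$V_k=2\Psi_k-\Lambda_k+(6\kappa^2+1)\delta_k^2 .$$

By (5.2), $\Lambda_k=\mu[f(x_k)+\lambda_k^\top(h(x_k)-b)]$, so the Lagrangian enters $V_k$ with a negative sign. The minimizer $p_k$ in $\Psi_k$ is the nearest point of $F(b)$ to $x_k+(u_k-v_k)/\omega$.

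We drop the index $k$ and mark the index $k+1$ by a prime. Let

$$s=x'-x,\qquad e=d'-d,\qquad q=p-x,\qquad\gamma=\nabla\varphi(x')-\nabla\varphi(x).$$

In this step we suppose that $\nabla f$ is $L$-Lipschitz on the segments $[x,x']$ and $[x,p]$, and that

$$\|q\|\le\kappa\delta,\qquad|u^\top(q-d)|\le\delta^2, \tag{5.7}$$

$$|u^\top(s+e)|+|u'^\top(s+e)|\le(\alpha-\mu L)\,\delta(\delta+\|e\|). \tag{5.8}$$

These hypotheses are verified in step D. We prove that

$$V'\le V-\tfrac16\delta^2,\qquad V\ge\varphi(p)+\delta^2, \tag{5.9}$$

where the second inequality does not use (5.8).

We have $v'-v=s-d$ and $s^\top(v'-v)=-v^\top x'-v'^\top x\le0$. Thus $\|s\|^2\le s^\top d$. This gives $\|s\|\le\delta$, $\|v'-v\|\le\delta$, and $\|\gamma\|\le\mu L\delta$. From (5.1),

$$c'-c=\gamma+e,\qquad u'-u=s-d'-\gamma .$$

*The residual.* Multiplying the last identity by $s+e$ yields

$$d'^\top e=\|s\|^2-s^\top d-\gamma^\top(s+e)-(u'-u)^\top(s+e)\le\alpha\delta(\delta+\|e\|).$$

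Since $2d'^\top e=\delta'^2-\delta^2+\|e\|^2$,

$$\delta'^2-\delta^2\le-\|e\|^2+2\alpha\delta(\delta+\|e\|). \tag{5.10}$$

*The Lagrangian.* Using $\nabla\varphi(x)=v-u-d$ and $v^\top s\ge0$, we get

$$\varphi(x')-\varphi(x)\ge-(u+d)^\top s-\tfrac\alpha2\delta^2 .$$

Moreover, $\Lambda'-\Lambda=\varphi(x')-\varphi(x)-(u'-u)^\top d'-u^\top e$ and $\delta'\le\delta+\|e\|$. Therefore

$$\begin{aligned}\Lambda'-\Lambda&\ge\delta'^2-(d+d')^\top s+\gamma^\top d'-u^\top(s+e)-\tfrac\alpha2\delta^2\\&\ge\delta'^2-(d+d')^\top s-\alpha\delta(\delta+\|e\|)-\tfrac\alpha2\delta^2.\end{aligned} \tag{5.11}$$

*The value function.* Taking $p$ as a trial point in $\Psi'$, and using $c'=\nabla\varphi(x')+d'$, we obtain

$$\begin{aligned}\Psi'-\Psi&\le\varphi(x')-\varphi(x)-c'^\top s+(\gamma+e)^\top q+\tfrac\omega2\big(\|q-s\|^2-\|q\|^2\big)\\&\le-d'^\top s+\kappa\delta\|e\|+(\alpha+\omega)\big(\kappa+\tfrac12\big)\delta^2.\end{aligned} \tag{5.12}$$

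We combine (5.10)–(5.12), applying (5.10) to the term $6\kappa^2(\delta'^2-\delta^2)$. The terms containing $s$ add up to $-e^\top s\le\delta\|e\|$. Hence

$$V'-V\le-\delta^2+B_1\delta^2+B_2\delta\|e\|-6\kappa^2\|e\|^2,$$

where

$$B_1=(\alpha+\omega)(2\kappa+1)+\tfrac32\alpha+12\kappa^2\alpha\le0.36,\qquad B_2=2\kappa+1+\alpha+12\kappa^2\alpha\le3.3\kappa .$$

The last two terms in the bound for $V'-V$ add up to at most $B_2^2\delta^2/(24\kappa^2)\le0.46\,\delta^2$. This proves the first inequality in (5.9).

For the second, $v^\top q=v^\top p\ge0$ and (5.7) give

$$\Psi-\Lambda\ge v^\top q-u^\top(q-d)\ge-\delta^2,$$

$$\Psi\ge\varphi(x)+\nabla\varphi(x)^\top q+d^\top q\ge\varphi(p)-2\kappa\delta^2 .$$

So $V\ge\varphi(p)+(6\kappa^2-2\kappa)\delta^2\ge\varphi(p)+\delta^2$.

**D. The iterates remain nearly feasible.** Call $k$ *good* if $\operatorname{dist}(x_k,F)+\delta_k\le\epsilon_1$. We first fix a small $\epsilon_1$, and then take $\rho\le\epsilon_1$ much smaller.

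At a good index, (5.1) and (5.3) give

$$\|c\|\le\mu G+\delta\le2\epsilon_1,\qquad\|u\|+\|v\|\le M(\mu G+\delta),\qquad\mu\|\lambda\|\le C\epsilon_1 . \tag{5.13}$$

If $2\epsilon_1\le\omega\epsilon$, step B applies to the pair $(u/\omega,v/\omega)$. It gives $\|q\|\le\kappa\|r(x)\|\le\kappa\delta$. For small $\epsilon_1$, the segments $[x,x']$ and $[x,p]$ lie within $\epsilon_0$ of $F$. From (5.2) we obtain the identities

$$\begin{aligned}u^\top(q-d)&=\mu\lambda^\top\big[h(x)+\nabla h(x)^\top q-h(p)\big],\\ u^\top(s+e)&=\mu\lambda^\top\big[h(x)+\nabla h(x)^\top s-h(x')+(\nabla h(x)-\nabla h(x'))^\top d'\big],\\ u'^\top(s+e)&=\mu\lambda'^\top\big[h(x)+\nabla h(x')^\top s-h(x')+(\nabla h(x)-\nabla h(x'))^\top d\big].\end{aligned}$$

The first bracket has norm at most $C\delta^2$, and the other two at most $C\delta(\delta+\|e\|)$. Note that $\alpha-\mu L\ge(\frac1{48}-\frac1{49})\kappa^{-2}$. We can therefore fix $\epsilon_1$ so that (5.7) holds when $k$ is good, and (5.8) holds when $k$ and $k+1$ are good.

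Whenever $\operatorname{dist}(x_k,F)\le\epsilon_0$, (5.1) implies

$$\delta_k\le\|v_k\|+C\big(\operatorname{dist}(x_k,F)+\rho\big). \tag{5.14}$$

Thus $\delta_0\le C\rho$, and the index $0$ is good for small $\rho$. The definition of $V_0$, together with (5.7) and (5.13), gives

$$V_0\le\varphi(x_0)+C\delta_0(\delta_0+\mu G). \tag{5.15}$$

Suppose that $0,\dots,k$ are good. By (5.9), (5.15), and $|\varphi|\le\rho$ on $U$,

$$\delta_k^2\le V_0-\varphi(p_k)\le C\rho .$$

By (5.4), $\operatorname{dist}(p_k,F)\le M\|b\|$. Hence

$$\operatorname{dist}(x_{k+1},F)\le(1+\kappa)\delta_k+M\rho\le C\sqrt\rho,\qquad\|v_{k+1}\|\le\|v_k\|+\delta_k\le C\sqrt\rho .$$

Now (5.14) gives $\delta_{k+1}\le C\sqrt\rho$. The constants do not depend on $k$, so for small $\rho$ all indices are good.

Summing (5.9) yields $\sum_k\delta_k^2\le6(V_0-\min_{F(b)}\varphi)$. With (5.15) and $\delta_k=\mu R_k$, this is (3.3). The multipliers are bounded by (5.13). Since $R_k\to0$, all limit points are KKT pairs.

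**E. Analytic data.** For each $J$, let $\mathcal L_J$ be the restriction of $\varphi(x)+\lambda^\top(h(x)-b)$ to $(E_J\cap\Omega)\times\mathbb R^m$.

With $J=J(x_k)$, this function has value $\Lambda_k$ and gradient $O(\delta_k)$ at $(x_k,\mu\lambda_k)$. The optimality conditions for $p_k$ read

$$c_k+\omega q_k+\nabla h(p_k)\tilde\lambda_k-\tilde\nu_k=0,$$

where $\tilde\lambda_k$ is bounded and $\tilde\nu_k$ is supported in $J(p_k)$. Also $c_k=\nabla\varphi(p_k)+O(\delta_k)$. So, with $J=J(p_k)$, the function $\mathcal L_J$ has gradient $O(\delta_k)$ at $(p_k,\tilde\lambda_k)$. Its value there is $\varphi(p_k)=\Psi_k+O(\delta_k^2)$.

The Łojasiewicz inequality [12] states that, near a critical point with value $\bar{\mathcal L}$, an analytic function satisfies $|\mathcal L-\bar{\mathcal L}|\le C\|\nabla\mathcal L\|^\sigma$ for some $\sigma\in(1,2]$. The points above lie in a compact set, and there are finitely many $J$. A finite cover of the critical points therefore provides one exponent $\sigma$ and a finite set $\mathcal C\subset\mathbb R$ such that $\Lambda_k$ and $\Psi_k$ are within $C\delta_k^\sigma$ of $\mathcal C$ for large $k$.

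Thus $V_k$ is within $C\delta_k^\sigma$ of the finite set $2\mathcal C-\mathcal C$. Since $V_k$ decreases to a limit $V_\infty$, the gap $D_k=V_k-V_\infty$ satisfies $D_k\le C\delta_k^\sigma$ for large $k$. If $D_k=0$, the iteration is stationary from then on. Otherwise, by concavity and (5.9),

$$D_k^{1-1/\sigma}-D_{k+1}^{1-1/\sigma}\ge\Big(1-\frac1\sigma\Big)D_k^{-1/\sigma}\,\frac{\delta_k^2}6\ge\frac{\delta_k}{C}.$$

Hence $\sum_k\delta_k<\infty$. So $z_k$ converges, and so do its positive and negative parts $x_k$ and $\mu w_k$. □

*Proof of theorem 3.3.* We denote by $\mathbf 1_J$ the indicator vector of $J$.

**A. Reduction to a nondegenerate point.** We have $\theta(\bar x)<\pi/2$. By (3.1), $\sin\theta(\bar x)$ is the smallest nonzero singular value of the matrix formed by the rows of $I-\Pi(\bar x)$ indexed by $J(\bar x)$. Let $J$ index a maximal independent subset of these rows. Deleting the other rows preserves the kernel, so it does not increase that singular value.

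For small $\tau>0$, the point $\hat x=\bar x+\tau\mathbf 1_{J(\bar x)\setminus J}$ has $J(\hat x)=J$. By continuity it is nondegenerate, and $\theta=\theta(\hat x)$ satisfies $\tan^2\theta<\mu L$. We set $b=h(\hat x)$. If $\bar x$ is nondegenerate, then $\hat x=\bar x$.

**B. The linearized iteration.** Write $\Pi=\Pi(\hat x)$, $T=T(\hat x)$, and $Q=Q_J$, and let

$$D=(I-\Pi)Q+\Pi(I-Q).$$

This is the Douglas–Rachford operator of two subspaces, whose relation to the Friedrichs angle is known [3]. We derive the facts we need.

Unit vectors $a_1\in E_J^\circ$ and $t\in T^\circ$ attaining $\cos\theta$ satisfy $(I-\Pi)a_1=t\cos\theta$ and $Qt=a_1\cos\theta$. The unit vector $a_2=(t-a_1\cos\theta)/\sin\theta$ satisfies $Qa_2=0$ and $(I-\Pi)a_2=t\sin\theta$. Consider the orthogonal decomposition

$$\mathbb R^n=S\oplus W\oplus Y,\qquad S=\operatorname{span}\{a_1,a_2\},\qquad W=E_J\cap T .$$

Each summand is invariant under $\Pi$ and $Q$. On $S$ we have $D=\cos\theta\operatorname{Rot}_\theta$, where $\operatorname{Rot}_\theta$ is the rotation by $\theta$. On $W$ we have $D=I$.

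On $Y$ we have $\|D\|<1$. Indeed,

$$\|Dy\|^2=\|(I-\Pi)Qy\|^2+\|\Pi(I-Q)y\|^2\le\|y\|^2,$$

and equality requires $Qy\in W$ and $(I-Q)y\in T^\perp$. For $y\in Y$, the first condition forces $Qy=0$. By nondegeneracy, the second forces $(I-Q)y=0$.

**C. A trapping region without fixed points.** Choose $\beta\in(\tan^2\theta,\mu L)$ close to $\tan^2\theta$. The matrix $B=\cos\theta\operatorname{Rot}_\theta\operatorname{diag}(1+\beta,1)$ has determinant $(1+\beta)\cos^2\theta>1$ and trace $(2+\beta)\cos^2\theta$. The trace is close to $1+\cos^2\theta$, so we may assume that it is less than $2$. The eigenvalues of $B$ are then nonreal, with modulus greater than one.

Choose $\psi\in C^\infty(\mathbb R)$ that equals $\xi^2/2$ on $[-1,1]$, is constant outside a bounded interval, and satisfies $-1/(1+\beta)\le\psi''\le1$. Let $\{o_i\}$ be an orthonormal basis of $W$, let $\beta_0=\min\{1,\mu L\}$, and define

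$$\Phi(\zeta)=-\beta\,\psi(a_1^\top\zeta)+\beta_0\sum_i\psi(o_i^\top\zeta),\qquad H(\zeta)=D(\zeta-\nabla\Phi(\zeta)).$$

Then $\Phi$ and $\nabla\Phi$ are bounded, and $\|\nabla^2\Phi\|\le\mu L$. The map $H$ acts separately on $S$, $W$, and $Y$. It sends the closed unit balls of $W$ and $Y$ into their interiors. On $S$ it is

$$H_S(\zeta_1,\zeta_2)=\cos\theta\operatorname{Rot}_\theta\big(\zeta_1+\beta\psi'(\zeta_1),\ \zeta_2\big).$$

This map is injective, because $1+\beta\psi''>0$. It satisfies $\|H_S(\zeta)\|\le\cos\theta\,\|\zeta\|+\text{const}$, so it sends a large closed disk centered at the origin into its interior. Near the origin it equals $B$, so there is a small open ellipse $O$ around the origin with $\overline O\subset H_S(O)$. By injectivity, $H_S$ sends the annulus obtained by removing $O$ from the disk into its own interior.

Let $\mathcal K$ be the product of this annulus and the two unit balls. Then $\mathcal K$ is compact and $H(\mathcal K)\subset\operatorname{int}\mathcal K$. A fixed point of $H_S$ satisfies

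$$(\zeta_2\sin\theta,\ -\zeta_1\sin\theta)=(\beta\psi'(\zeta_1)\cos\theta,\ 0),$$

so it is the origin. Therefore $\min_{\mathcal K}\|H(\zeta)-\zeta\|>0$.

**D. Transfer to the nonlinear constraints.** Take $K>\max_{\mathcal K}\|\zeta\|$. For small $\epsilon>0$, define

$$\mu f(x)=\epsilon K\mathbf 1_J^\top x+\epsilon^2\,\Phi\big((x-\hat x)/\epsilon\big)+\text{const},$$

with the constant chosen so that $f(\bar x)=0$. This function is bounded below on the orthant, $\|\nabla^2f\|\le L$, and $\nabla f=O(\epsilon)$ uniformly.

Write $z_k=\hat x+\epsilon(\zeta^k-K\mathbf 1_J)$. If $\zeta^k\in\mathcal K$ and $\epsilon$ is small, then

$$x_k=\hat x+\epsilon Q\zeta^k,\qquad v_k=\epsilon\big(K\mathbf 1_J-(I-Q)\zeta^k\big).$$

Moreover, $r(x_k)=\epsilon\Pi Q\zeta^k+O(\epsilon^2)$, $\Pi(x_k)=\Pi+O(\epsilon)$, and $\nabla\Phi(Q\zeta)=\nabla\Phi(\zeta)\in E_J$. Substituting in

$$z_{k+1}=x_k-r(x_k)-\Pi(x_k)v_k-(I-\Pi(x_k))\nabla\varphi(x_k)$$

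gives $\zeta^{k+1}=H(\zeta^k)+O(\epsilon)$, uniformly on $\mathcal K$.

For small $\epsilon$, every sequence starting in $\operatorname{int}\mathcal K$ therefore stays in $\mathcal K$. Along it, $\mu R_k=\epsilon\|\zeta^{k+1}-\zeta^k\|$ is bounded away from zero. Choosing first $\tau$ and then $\epsilon$ small gives all the bounds involving $\rho$. □

*Proof of theorem 3.5.* Take $\kappa=1/\sin\theta_A$, with $\alpha$ and $\omega$ defined from $\kappa$ as before. Let $F(b)$ be the whole feasible polyhedron, and let $T$ be the null space of $A$. We first show that (5.5) holds with no smallness assumption.

The sets $F(b_\tau)$ are nonempty by convexity. The projection $p(\tau)$ of $y$ onto $F(b_\tau)$ is characterized by (5.6), and $p(0)=x$. For each $J$, let $I_J$ be the set of $\tau\in[0,1]$ for which (5.6) holds with $p\in F(b_\tau)\cap E_J$ and $\nu$ supported in $J$. Each $I_J$ is the projection of a polyhedron, so it is a closed interval or is empty. These sets cover $[0,1]$.

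For $\tau,\tau'\in I_J$, the vector $\Delta=p(\tau')-p(\tau)$ lies in $E_J$ and is orthogonal to $E_J\cap T$. By (3.1),

$$\|\Delta\|\le\kappa\|\Pi\Delta\|=\kappa|\tau'-\tau|\,\|r(x)\|.$$

Adding along the finite cover proves (5.5).

Since $h$ is linear, the three brackets in step D of the proof of theorem 3.2 vanish. Thus (5.7)–(5.9) hold at every iteration, and $\sum_k\delta_k^2\le6(V_0-\mu f_*)$. If $x_0$ is feasible, then $\Psi_0=\Lambda_0=\varphi(x_0)$, so $V_0\le\varphi(x_0)+7\kappa^2\delta_0^2$. This gives the stated bound.

Suppose that $x_k\to\bar x$ along a subsequence. Then $\bar x$ is feasible. Along this subsequence, the vector $\nabla f(x_k)+d_k/\mu=w_k-A^\top\lambda_k$ eventually lies in the polyhedral cone

$$\{w-A^\top\lambda:\ w\ge0,\ w^\top\bar x=0,\ \lambda\in\mathbb R^m\}.$$

This cone is closed, so it contains $\nabla f(\bar x)$, and $\bar x$ is a KKT point.

The last assertion is theorem 3.3, applied at any $\bar x\ge0$ whose zero set attains $\theta_A$. □
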